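# Comparing Two Points in Quantum Spectral Clustering: An Exact Similarity-Query Exponent and an Almost Linear QRAM Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kerenidis and Landman proposed a quantum spectral clustering algorithm whose simulated running time grows linearly with the number $n$ of data points. We study how far this dependence can be reduced, for the task of comparing two given points in the spectral embedding.

Suppose that the top $k$ eigenvalues of the normalized adjacency matrix are at least $\beta^\rho$ and the others are at most $\beta$ in absolute value, for a fixed $\rho\in(0,1)$. Suppose also that the degree ratio, the coherence of the embedding, $1/\beta$ and $1/(1-\beta)$ are polylogarithmic. When the data are accessed through pairwise similarities, as in their algorithm, the optimal exponent of $n$ is exactly $\frac12+\frac1{3-\rho}$. With QRAM access to the coordinates, the optimal query exponent lies between $\frac12+\frac1{6-4\rho}$ and $\frac12+\frac1{4-2\rho}$.

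All three exponents tend to one as $\rho\to1$. For every $\delta>0$, quantum access to the projected Laplacian can therefore require $n^{1-\delta}$ QRAM queries. This holds even for two balanced clusters that spectral clustering recovers perfectly, with an inverse polylogarithmic eigengap.

## 1 Introduction

Spectral clustering [2] connects nearby data points, embeds them using the lowest eigenvectors of the graph Laplacian, and runs $k$-means on the embedded points. The central routine in the quantum version of Kerenidis and Landman [1] provides quantum access to this embedding, which they call the projected Laplacian. Its cost is polynomial in several precision and data parameters, and their simulations indicate overall linear growth with $n$.

One might expect to do much better. A step of a quantum walk on the similarity graph costs about $\sqrt n$, and clusters with no edges between them can be compared in about $n^{1/3}$ steps when they are sparse expanders [5]. Spectral clustering, however, also succeeds on noisy data, where almost half of the edges join different clusters. We determine how the cost grows with this noise and show that it approaches linear.

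**Result.** Let $\Pi$ be the Gram matrix of the embedded points. The task is to estimate $n\Pi_{ij}$ for given $i,j$. We consider data with comparable degrees, a delocalized embedding and an inverse polylogarithmic eigengap. The noise is measured by an exponent $\rho\in(0,1)$: the retained eigenvalues of the normalized adjacency matrix are at least $\beta^\rho$, and the others lie in $[-\beta,\beta]$ (Definition 1). We prove the following exponents of $n$.

| Access to the data | Lower bound | Upper bound |
|---|---|---|
| Similarity queries, as in [1] | $\frac12+\frac1{3-\rho}$ | $\frac12+\frac1{3-\rho}$ (queries and gates) |
| Point queries (QRAM) | $\frac12+\frac1{6-4\rho}$ | $\frac12+\frac1{4-2\rho}$ (queries) |
| Adjacency lists, polylogarithmic degree | $\frac1{3-\rho}$ | $\frac1{3-\rho}$ (queries) |

The upper bounds hold up to polylogarithmic factors. The lower bounds hold up to $n^{-\delta}$ for any $\delta>0$, with polylogarithmic data parameters depending on $\delta$.

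Thus linear time can be beaten for each fixed $\rho$. On the other hand, no routine for quantum access to the projected Laplacian can cost $n^{1-\delta}$ times a polynomial in $\log(nd)$, $k$, the inverse eigengap, the inverse distance precision, and the parameters $\eta,\kappa$ of [1] (Corollary 5.4).

The hard instances are independent samples from a mixture of two product distributions. The lower bounds concern labels and rows of the embedding. They do not concern the bare list of centroids, which is known in advance for these instances.

The main tool is a compressed oracle whose purifying register holds the Bayesian posterior of the hidden parameters. We bound the disturbance that a query causes to this state by the correlations of an Ising model on the recorded points. We then control those correlations, although the recorded graph can contain polynomially many cycles.

**Related Work.** Apers and de Wolf [3] accelerate the clustering of a whole graph by sparsification. For local questions in the adjacency-list model, Ambainis, Childs and Liu [4] and Apers [5] gave algorithms with about $n^{1/3}$ queries. Kayal, Sen and Szabó [6] recently proved $\widetilde\Omega(n^{1/3})$ lower bounds for testing expansion and bipartiteness. These are the closest quantum lower bounds we know, and their planted instances are noiseless. For our task, the adjacency-list exponent starts at $1/3$ and takes every value up to $1/2$.

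Our algorithm combines the seed sets of [5] with an idea of Gluch et al. [7], who obtain spectral inner products classically by running random walks and undoing their damping. The increase of classical query complexity with noise was shown by Chiplunkar et al. [8].

The compressed oracle is due to Zhandry [9], and our counting arguments follow [10, 11]. Gilani, Wang, Wu and Zhou [12] use it for cycle finding in edge lists, and develop tools for excluding rare events that serve the same purpose as our Lemma 5.9. Lemma 5.5 uses the random-cluster expansion [13] and has the form of Lebowitz's inequality [14]. The eigenvector analysis uses the leave-one-out method, as in [15].

Section 2 defines the problem and the hard instances, and Section 3 collects the quantum tools. Section 4 gives the algorithm. Section 5 proves the lower bounds.

## 2 Classical Spectral Clustering

### 2.1 Notation and Definitions

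We write $\|\cdot\|$ for the Euclidean or operator norm, and $\widetilde O$ hides powers of $\log n$. Logarithms have base two. A quantity is *negligible* if it is $n^{-\omega(1)}$.

The data matrix $S$ has rows $s_1,\dots,s_n\in\mathbb R^d$. As in [1], the adjacency matrix $A$ has $a_{ij}=1$ when $i\ne j$ and $\|s_i-s_j\|\le d_{min}$, and $a_{ij}=0$ otherwise. Let $D$ be the diagonal matrix of degrees $d_i$, and put
$$N=D^{-1/2}AD^{-1/2}.$$
The normalized Laplacian is $\mathcal L=I-N$. Let $1=\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $N$, with orthonormal eigenvectors $u_1,\dots,u_n$.

The projected Laplacian $\widetilde{\mathcal L}^{(k)}$ has columns $u_1,\dots,u_k$. Its rows are the embedded points, and their Gram matrix is $\Pi=\sum_{j\le k}u_ju_j^T$. For any matrix, $\eta(\cdot)$ is the largest ratio of squared row norms and $\kappa(\cdot)$ is the largest ratio of nonzero singular values.

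**Definition 1.** Let $\rho\in(0,1)$ and $L\ge2$. A data set is *$(\rho,L)$-separated* if, for given numbers $k$, $d_0\ge1$ and $\beta\in[1/L,1-1/L]$:

- $d_0\le d_i\le Ld_0$ for all $i$;
- $\Pi_{ii}\le L/n$ for all $i$;
- $\nu_k\ge\beta^\rho$, and $|\nu_j|\le\beta$ for all $j>k$.

By concavity, $\beta^\rho-\beta\ge(1-\rho)\beta(1-\beta)\ge(1-\rho)/(2L)$.

### 2.2 A Mixture with Two Clusters

Fix $\gamma\in(0,1)$ and an integer $K>4/(\gamma(1-\gamma))$. For large $m$, set
$$w=\lceil\log m\rceil^K,\qquad n=mw,\qquad \theta=w^{-\gamma/2}.$$
Then $\theta\log^2n\to0$ and $\theta^2w/\log n\to\infty$.

**Definition 2.** The distribution $\mathcal M_\gamma$ is generated as follows. There are $w$ attributes, and attribute $l$ has its own set $\mathcal V_l$ of $m$ *sites*. Every site $v$ receives a hidden uniform sign $\sigma_v$, and every point $i$ receives a hidden uniform class $y_i\in\{\pm1\}$.

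Independently for each attribute $l$, point $i$ chooses a uniform site $v_l\in\mathcal V_l$ and a sign $b_l$ that equals $y_i\sigma_{v_l}$ with probability $(1+\theta)/2$. Let $x_i\in\{0,1\}^{2n}$ be the indicator vector of the $w$ pairs $(v_l,b_l)$. Set $s_i=x_i/\sqrt w$ and $d_{min}^2=2-1/w$.

Two points are adjacent exactly when they share a pair $(v_l,b_l)$. Every squared distance differs from the threshold by at least $1/w$.

## 3 Preliminaries in Quantum Information

### 3.1 Quantum Access to the Data

A *similarity query* maps $|i,j,z\rangle$ to $|i,j,z\oplus a_{ij}\rangle$. The algorithm of [1] reads the data only through this map (their Theorem 4.1).

A *point query* maps $|i,z\rangle$ to $|i,z\oplus s_i\rangle$, returning the full description of the point. A constant number of point queries simulates a similarity query, a coordinate query, or the preparation of $|s_i\rangle$. All our hard points have norm one, so lower bounds for point queries apply to the QRAM model of [1].

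An *adjacency-list query* returns a degree or a specified entry in a list of neighbors.

### 3.2 Quantum Subroutines

A unitary *encodes* a matrix if that matrix is a designated block of it.

**Theorem 3.1 [Singular value transformation [16]].** *Given an encoding of a matrix, one can apply to its singular values any even or odd real polynomial of degree $q$ bounded by one on $[-1,1]$. This takes $O(q)$ uses of the encoding and $\widetilde O(q)$ other gates. For $0<x_0\le1/2$, $c>0$ and $0<x_1<x_2\le1$, there are such polynomials approximating the following within $1/\mathrm{poly}(n)$:*

- *$1$ on $[x_0,1]$, odd and of degree $\widetilde O(1/x_0)$;*
- *$\frac12(x_0/x)^c$ on $[x_0,1]$, even and of degree $\widetilde O((1+c)/x_0)$;*
- *$0$ on $[0,x_1]$ and $1$ on $[x_2,1]$, even and of degree $\widetilde O(1/(x_2-x_1))$.*

**Theorem 3.2 [Amplitude estimation [17]].** *The norm of the marked part of a state can be estimated within $\epsilon$, with probability $0.99$, from $O(1/\epsilon)$ uses of its preparation unitary and the inverse.*

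**Theorem 3.3 [First marked item, see [18]].** *In a list of length at most $n$, the first marked item can be found with $\widetilde O(\sqrt q)$ queries and error $1/\mathrm{poly}(n)$. Here $q$ is its position, or the length of the list if nothing is marked.*

## 4 Quantum Algorithm for Comparing Embedded Points

**Theorem 4.1 [Upper bounds].** *Fix $\rho\in(0,1)$ and let $L=\log^{O(1)}n$. Given a $(\rho,L)$-separated data set and indices $i,j$, one can estimate $n\Pi_{ij}$ within $1/L$, with probability at least $2/3$, using any one of the following:*

- *$\widetilde O(n^{\frac12+\frac1{3-\rho}})$ similarity queries and gates;*
- *$\widetilde O(n^{\frac12+\frac1{4-2\rho}})$ point queries;*
- *$\widetilde O(n^{\frac1{3-\rho}})$ adjacency-list queries, if the degrees are polylogarithmic.*

We first use random walks to build a sparse vector with increased overlap with the top eigenspace. We then undo the effect of the walks on that eigenspace.

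### 4.1 Sampling a Seed Vector

Let $n^{\Omega(1)}\le r\le n$, $\alpha=\beta^\rho$ and $h=\lceil\log r/(2\log(1/\beta))\rceil$. Then $h$ is polylogarithmic, $\beta^h\le r^{-1/2}$ and $\alpha^h\ge r^{-\rho/2}/L$.

Run $r$ independent random walks of length $h$ from $i$. Let $q_i$ be the empirical distribution of their endpoints, and let $z_i=\sqrt{d_i}\,D^{-1/2}q_i$. This is an average of $r$ independent vectors with mean $N^he_i$, each a basis vector multiplied by at most $\sqrt L$. Hence
$$\mathbb E\|z_i\|^2\le\Pi_{ii}+\beta^{2h}+\frac Lr\le\frac{3L}r,\qquad \mathbb E\|\Pi(z_i-N^he_i)\|^2\le\frac{L^2}{rn}.$$

Put $W=\sum_{l\le k}\nu_l^{-h}u_lu_l^T$. Then $WN^h=\Pi$ and $\|W\|\le\alpha^{-h}$. By Markov's inequality, with probability $0.95$,
$$\|q_i\|=\widetilde O(r^{-1/2}),\qquad \|Wz_i-\Pi e_i\|=\widetilde O\big((nr^{1-\rho})^{-1/2}\big),\tag{1}$$
and the same holds for $j$. Since $\|\Pi e_i\|\le\sqrt{L/n}$, the number $n\langle Wz_i,Wz_j\rangle$ is within $o(1/L)$ of $n\Pi_{ij}$.

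### 4.2 Estimating the Inner Product

Let $V|i\rangle=d_i^{-1/2}\sum_ja_{ij}|i,j\rangle$. One similarity query on a uniform superposition encodes $V\sqrt{D/n}$, whose singular values are at least $\sqrt{d_0/n}$. Theorem 3.1 therefore encodes $V$, and a known constant multiple of $\sqrt{d_0}D^{-1/2}$, at cost $\widetilde O(\sqrt n)$. Here and below we rescale encodings by $1/2$ when needed.

Since $N=V^\dagger\,\mathrm{SWAP}\,V$, the last two polynomials of Theorem 3.1 encode a constant multiple of $\alpha^hW$. At total cost $\widetilde O(\sqrt n)$, and with error $n^{-10}$, we thus encode a known constant multiple of
$$B=\alpha^h\sqrt{d_0}\,WD^{-1/2}.$$
Now
$$\langle Wz_i,Wz_j\rangle=\frac{\sqrt{d_id_j}}{4d_0\alpha^{2h}}\Big(\|B(q_i+q_j)\|^2-\|B(q_i-q_j)\|^2\Big).$$

The two degrees can be estimated to any inverse polylogarithmic relative error at cost $\widetilde O(\sqrt n)$. The two norms are $\widetilde O(\alpha^h/\sqrt n)$, so it suffices to estimate them within $\alpha^h/(\sqrt n\,\mathrm{polylog}\,n)$.

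We apply the encoding of $B$ to the normalizations of $q_i\pm q_j$, omitting a vector if it is zero. By (1) and Theorem 3.2, the number of uses needed is
$$\widetilde O\Big(\frac{\sqrt n}{\alpha^h\sqrt r}\Big)=\widetilde O\Big(\sqrt{n/r^{1-\rho}}\Big).$$

### 4.3 Running Time

*Similarity queries.* A walk step is sampled by measuring $V|i\rangle$, at cost $\widetilde O(\sqrt n)$. The states $q_i\pm q_j$ have at most $2r$ known nonzero entries and take $\widetilde O(r)$ gates to prepare. For $r\le\sqrt n$ the total cost is
$$\widetilde O\Big(\sqrt n\,\big(r+\sqrt{n/r^{1-\rho}}\big)\Big).$$
Choose $r=\lceil n^{1/(3-\rho)}\rceil$.

*Adjacency lists.* With polylogarithmic degrees, $V$ and $D^{-1/2}$ take polylogarithmically many queries. The leading factor $\sqrt n$ disappears from the query count.

*Point queries.* We advance all $r$ walkers together, in the manner of [18]. Give each walker an independent random ranking of $[n]$, and read its current point. Scan the data, keeping for each walker its best-ranked neighbor so far. The final choices are independent uniform neighbors.

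The table changes $O(r\log n)$ times in expectation, and one point determines whether an index changes it. By Theorem 3.3 and Cauchy–Schwarz, finding all changes takes $\widetilde O(\sqrt{nr})$ queries in expectation. Stopping at a large constant multiple of the total expectation gives the bound $\widetilde O(\sqrt{nr}+n/\sqrt{r^{1-\rho}})$. Choose $r=\lceil n^{1/(2-\rho)}\rceil$. This proves Theorem 4.1.

## 5 Quantum Lower Bounds for Spectral Clustering

We state the results first and give the proofs in the subsections. The first theorem shows that spectral clustering works perfectly on the mixture.

**Theorem 5.1 [Spectrum of the mixture].** *With probability $1-o(1)$ under $\mathcal M_\gamma$, all degrees are $(1+o(1))w^2/2$, and*
$$\nu_2=(1+o(1))w^{-\gamma},\qquad \max_{j\ge3}|\nu_j|=O\Big(\frac{\log n}w\Big).$$
*For a choice of signs of the eigenvectors, $\sqrt n\,(u_1(i),u_2(i))=(1,y_i)+o(1)$ uniformly in $i$.*

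The second shows that comparing two labels is nevertheless expensive.

**Theorem 5.2 [Hardness of the mixture].** *Fix $\delta>0$. Under $\mathcal M_\gamma$, a quantum algorithm outputs $y_1y_2$ with probability at most $\frac12+o(1)$ if it makes at most $n^{\frac12+\frac1{3-\gamma}-\delta}$ similarity queries. The same holds for an algorithm making at most $n^{\frac12+\frac1{6-4\gamma}-\delta}$ point queries.*

Together they give the main lower bound.

**Theorem 5.3 [Lower bounds].** *For every $\rho\in(0,1)$ and $\delta>0$ there is a polylogarithmic $L$ such that, for infinitely many $n$, estimating $n\Pi_{12}$ within $1/2$ with probability $2/3$ on $(\rho,L)$-separated data requires*

- *$n^{\frac12+\frac1{3-\rho}-\delta}$ similarity queries;*
- *$n^{\frac12+\frac1{6-4\rho}-\delta}$ point queries;*
- *$n^{\frac1{3-\rho}-\delta}$ adjacency-list queries.*

*This holds with $k=2$ and polylogarithmic degrees.*

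**Corollary 5.4 [Quantum access to the projected Laplacian].** *For every $\delta>0$ there is a family of data sets with $k=2$ and $d=2n$ such that:*

- *$\eta(S)$, $\eta(\widetilde{\mathcal L}^{(2)})$ and $\kappa(\widetilde{\mathcal L}^{(2)})$ are $1+o(1)$;*
- *the distance margin and the eigengap are at least $1/\mathrm{polylog}\,n$;*
- *the embedded points form two asymptotically balanced clusters, of radius $o(1)$ times their separation;*
- *one use of the map $|i\rangle|0\rangle\mapsto|i\rangle|\widetilde{\mathcal L}^{(2)}_i\rangle$ requires $n^{1-\delta}$ point queries, counting queries made in preprocessing.*

### 5.1 The Spectrum of the Mixture

Let $X$ have rows $x_i$, and put $G=XX^T$ and $\bar d=w^2/2$. Let $\hat\sigma$ have entry $b\sigma_v$ in coordinate $(v,b)$. Given $\sigma$ and $y$, the mean of $x_i$ is
$$\bar x_i=(\mathbf 1+\theta y_i\hat\sigma)/(2m).$$
Given $\sigma$ and $x_i$, the pairs $(a_{ij},y_j)$ for $j\ne i$ are independent, with
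$$\mathbb E\,a_{ij}=\frac w{2m}+O\Big(\frac{w^2}{m^2}\Big),\qquad \mathbb E\,a_{ij}y_j=\frac{\theta\langle x_i,\hat\sigma\rangle}{2m}+O\Big(\frac{w^2}{m^2}\Big).$$
Bernstein's inequality and a union bound show that, with probability $1-o(1)$, each site is used $O(w)$ times and, for all $i$,
$$d_i=\bar d\Big(1+O\Big(\frac{\sqrt{\log n}}w\Big)\Big),\quad \langle x_i,\hat\sigma\rangle=\theta w(y_i+o(1)),\quad (Ay)_i=\theta^2\bar d\,(y_i+o(1)).\tag2$$

With probability $1-\widetilde O(1/n)$, no two points share three sites, and no point shares two sites with each of two other points. The rows of $G-wI-A$ then sum to at most one. Consequently the symmetric matrix $N-G/\bar d$ has absolute row sums, and hence norm, $O(\sqrt{\log n}/w)$.

*Eigenvalues.* Given $\sigma,y$, the vectors $x_i-\bar x_i$ are independent, have squared norm at most $2w$, and have covariance at most $I/m$. The matrix Chernoff bound [19] gives $\|X-\bar X\|^2=O(w\log n)$ with probability $1-o(1)$. As $\bar X$ has rank at most two, Weyl's inequality yields $|\nu_j|=O(\log n/w)=o(\theta^2)$ for $j\ge3$.

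By (2), $\|Ny-\theta^2y\|=o(\theta^2\sqrt n)$. It follows that $\nu_2=(1+o(1))\theta^2$ and, for a choice of sign, $\|u_2-y/\sqrt n\|=o(1)$. The claim for $u_1$ holds because $u_1(i)$ is proportional to $\sqrt{d_i}$.

*Entries of $u_2$.* Put $u=u_2$ and $M=\|u\|_\infty$, and fix $i$. Let $N'$ be the normalized adjacency matrix with point $i$ deleted, padded with zeros. Let $u'$ be its second eigenvector, with $\langle u',y\rangle\ge0$.

The difference $N-N'$ consists of row and column $i$, each of norm $O(1/w)$, and a renormalization term. That term has absolute row sums $O(w^{-2})$ and total absolute sum $O(1)$. Therefore
$$\|N-N'\|=O(1/w),\qquad \|(N-N')u\|\le\nu_2M+O(M/w)=O(\theta^2M).$$
All other eigenvalues of $N'$ are $\Omega(\theta^2)$ away from $\nu_2$, so $\|u-u'\|$ is both $o(1)$ and $O(M)$. Hence
$$\nu_2u(i)=\langle x_i,X^Tu'\rangle/\bar d+O(M\sqrt{\log n}/w).\tag3$$

Since $u'(i)=0$, the vector $X^Tu'$ does not depend on $x_i$. Its entries are $O(wM)$, and its squared norm is $u'^TGu'=O(\theta^2\bar d)$. Apply Bernstein's inequality to the $w$ attributes of $x_i$, conditionally on everything else. The variance is at most $\|X^Tu'\|^2/m$, so for all $i$ simultaneously, with probability $1-o(1)$,
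$$|\langle x_i-\bar x_i,X^Tu'\rangle|=O\Big(\sqrt{\theta^2\bar d\log n/m}+wM\log n\Big)=o\big(\theta^2\bar d\,(n^{-1/2}+M)\big).$$

Orthogonality to the first eigenvector of $N'$ gives $|\langle\mathbf 1,u'\rangle|=O(\sqrt{n\log n}/w)$. With (2), this yields
$$\langle\bar x_i,X^Tu'\rangle=\frac{w\langle\mathbf 1,u'\rangle+\theta y_i\langle X\hat\sigma,u'\rangle}{2m}=\theta^2\bar d\,\frac{y_i+o(1)}{\sqrt n}.$$
Substituting in (3) gives $u(i)=(y_i+o(1))/\sqrt n+o(M)$. Maximizing over $i$ shows $M=(1+o(1))/\sqrt n$. This proves Theorem 5.1.

### 5.2 Recording the Posterior

Write $a=((v_l,b_l))_{l\le w}$ for a possible value of a point, and let $\pi_0$ be the uniform law on values. Given $\sigma$, the points are independent with law $\pi_\sigma(a)=\pi_0(a)\ell_a(\sigma)$, where
$$\ell_a(\sigma)=\frac12\sum_{y=\pm1}\prod_l(1+\theta yb_l\sigma_{v_l})=\sum_{J\subseteq[w],\ |J|\text{ even}}\theta^{|J|}b_J\sigma_J.\tag4$$
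Here $b_J=\prod_{l\in J}b_l$ and $\sigma_J=\prod_{l\in J}\sigma_{v_l}$. Under every $\pi_\sigma$, the sites $v_l$ are independent and uniform.

Let $\psi(x)$ be the state of the algorithm on input $x$, with measurements deferred. We purify the input as
$$2^{-n/2}\sum_{\sigma,x}\sqrt{\pi_\sigma(x_1)\cdots\pi_\sigma(x_n)}\;|\psi(x)\rangle|\sigma\rangle|x_1\rangle\cdots|x_n\rangle.$$
Add a basis state $\bot$, meaning empty, to each of the last $n$ registers, which we call *cells*. Let $|\phi_\sigma\rangle=\sum_a\sqrt{\pi_\sigma(a)}|a\rangle$. Controlled on $\sigma$, the reflection
$$C_i=I-|\phi_\sigma-\bot\rangle\langle\phi_\sigma-\bot|$$
exchanges $\phi_\sigma$ and $\bot$ in cell $i$. We apply all the $C_i$ and call the resulting state $\Psi$. Initially all cells are empty. A basis state $R$ of the cells is a *database*.

Let $\mu_R(\sigma)\propto\prod_{i:R_i\ne\bot}\ell_{R_i}(\sigma)$ be the posterior given the filled cells. Define
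$$\Lambda=\sum_R|\sqrt{\mu_R}\rangle\langle\sqrt{\mu_R}|\otimes|R\rangle\langle R|,\qquad |\sqrt{\mu_R}\rangle=\sum_\sigma\sqrt{\mu_R(\sigma)}|\sigma\rangle.$$
This projector fixes the initial state and commutes with the algorithm's own unitaries. We will show that $\Psi$ stays close to its range.

In this picture a point query at $i$ is $U=C_iOC_i$, where $O$ adds the cell's value to the answer register and acts trivially on $\bot$. A similarity query at $i\ne j$, with answer qubit $|-\rangle$, is
$$U=I-2(C_iC_jP)(C_iC_jP)^\dagger,$$
where $P$ projects onto pairs of filled, adjacent cells. On answer qubit $|+\rangle$ it is the identity.

A query preserves the *blocks* obtained by fixing the queried indices and the contents of all other cells. We call those contents the *background*.

Let $\Gamma$ be either $\Lambda$ or the projector onto a set of databases. It commutes with $O$ and $P$. A random value is adjacent to a fixed one with probability at most $w/m$, so $\|(C_j-I)P\|\le\sqrt{2w/m}$. The product rule for commutators then gives, on each block,
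$$\|[\Gamma,U]\|\le\begin{cases}2\|[\Gamma,C_i]\|&\text{(point)},\\[2pt] 4\|[\Gamma,C_i]P\|+4\|[\Gamma,C_j]P\|+4\sqrt{2w/m}\,\|[\Gamma,C_i]\|&\text{(similarity)}.\end{cases}\tag5$$

### 5.3 Correlations under the Posterior

Let $H(R)$ be the bipartite graph on all sites and all filled cells, with each cell joined to its $w$ sites. Each edge carries the corresponding sign $b_l$. By (4), $\mu_R$ is the marginal on sites of the Ising measure
$$\Pr[z]\propto\prod_{uv\in H(R)}(1+\theta b_{uv}z_uz_v),$$
in which the spin of cell $i$ is its class $y_i$.

Put $p=4\theta$. Let $\tau_{uv}$ be the sum of $p^{\text{length}}$ over all self-avoiding paths from $u$ to $v$, so that $\tau_{uu}=1$. For $\chi\ge1$, call $R$ *$\chi$-tame* if $\|\tau\|\le\chi$ and $\|\tau e_u\|^2\le\chi$ for every $u$.

**Lemma 5.5.** *For any vertices, with repetitions allowed,*
$$|\mathbb E\,z_{u_1}\cdots z_{u_{2j}}|\le\sum_{\text{pairings}}\ \prod_{\text{pairs }\{a,b\}}\tau_{u_au_b},\qquad |\mathrm{Cov}(z_uz_v,z_{u'}z_{v'})|\le2(\tau_{uu'}\tau_{vv'}+\tau_{uv'}\tau_{vu'}).$$

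*Proof.* Take independent copies $z,z'$. Write the product of their two weights on an edge $e$ as $(1-\theta)^2+W_e$, where $0\le W_e\le4\theta$. Given the spins, open each edge independently with probability $W_e/((1-\theta)^2+W_e)\le p$. Any fixed set of $q$ edges is open with probability at most $p^q$. Given the open edges, the spins have law proportional to $\prod_{e\text{ open}}W_e$.

Flipping all spins in an open component preserves this conditional law. The first expectation therefore vanishes conditionally unless each open component contains an even number of the listed vertices. In that case they can be paired by edge-disjoint open paths, for instance by a pairing of minimum total length. A union bound gives the first inequality.

The covariance equals
$$\tfrac12\,\mathbb E\,(z_uz_v-z'_uz'_v)(z_{u'}z_{v'}-z'_{u'}z'_{v'}).$$
It suffices to show that this vanishes conditionally unless two edge-disjoint open paths match the sources $u,v$ to the sinks $u',v'$. If there are no such paths, the max-flow min-cut theorem gives a vertex set $Z$ whose open boundary is smaller than its number of sources minus its number of sinks.

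If that difference is one, the boundary is empty, and flipping both copies on $Z$ negates the integrand.

If the difference is two, $Z$ contains both sources and no sink, and at most one open edge leaves it. Average over independent flips of $z$ and $z'$ on $Z$. This preserves the integrand and turns the weight of the boundary edge into a constant. The expectation now factorizes, and the factor on $Z$ is zero by symmetry between the copies. ∎

**Lemma 5.6.** *Let $R$ be $\chi$-tame with $\chi\le m$, put $\mu=\mu_R$, and let $g$ be a real function with $\mathbb E_\mu g^2\le1$. For a set $J$ of $j\ge1$ attributes, let $\Phi_J$ be the average of $(\mathbb E_\mu g\sigma_J)^2$ over uniform sites. Then*
$$\Phi_J\le2^jj!\,(\chi/m)^{j/2}.$$
*Moreover $\Phi_J\le\chi/m$ if $j=1$, and $\Phi_J\le4\chi^2/m^2$ if $j=2$ and $\mathbb E_\mu g=0$.*

*Proof.* The number $m^j\Phi_J$ is at most the norm of the Gram matrix of the $m^j$ functions $\sigma_J$. By Lemma 5.5, this matrix is dominated entrywise by a sum over at most $2^jj!$ pairings. Each term is, up to permutations, a tensor product of $j$ factors.

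A pair joining a row index to a column index contributes a block of $\tau$, of norm at most $\chi$. Any other pair contributes such a block viewed as a vector, of norm at most $\sqrt{m\chi}$. This gives the first two bounds. For the last one, use the covariance matrix in place of the Gram matrix. Its norm is at most $4\chi^2$ by Lemma 5.5. ∎

### 5.4 The Effect of One Query

**Lemma 5.7.** *Fix all cells except $i$. Suppose that they form a $\chi$-tame database $R$, and that $\chi$ and the number of filled cells are at most $n^{1-\Omega(1)}$. Let $P$ project onto the values adjacent to a fixed value. On this block,*
$$\|[\Lambda,C_i]\|=\widetilde O(\chi/n),\qquad \|[\Lambda,C_i]P\|=\widetilde O(\sqrt\chi/n).$$

*Proof.* Put $\mu=\mu_R$ and $\bar\ell_a=\mathbb E_\mu\ell_a$. Identify a function $f$ with the vector $\sum_\sigma f(\sigma)\sqrt{\mu(\sigma)}|\sigma\rangle$. A unit vector in the range of $\Lambda$ has the form
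$$\xi=c_\bot\,1\otimes|\bot\rangle+\sum_ac_a\sqrt{\ell_a/\bar\ell_a}\otimes|a\rangle,$$
with $\|c\|=1$. All operators are real, so we may take $c$ real. Then
$$C_i\xi=\xi-f\cdot|\phi_\sigma-\bot\rangle,\qquad f=\sum_ac_a\sqrt{\pi_0(a)/\bar\ell_a}\;\ell_a-c_\bot.$$
The vector $1\cdot|\phi_\sigma-\bot\rangle$ lies in the range of $\Lambda$, so we may subtract the mean of $f$. Since $P$ commutes with $\Lambda$,
$$\|(I-\Lambda)C_i\xi\|^2\le2\,\mathrm{Var}_\mu f,\qquad \|P(I-\Lambda)C_i\xi\|^2\le\frac wm\mathrm{Var}_\mu f.\tag6$$
If the $c_a$ are supported on a set $Z$, Cauchy–Schwarz gives
$$\mathrm{Var}_\mu f\le\sup_g\sum_{a\in Z}\pi_0(a)\frac{(\mathbb E_\mu g\ell_a)^2}{\bar\ell_a},\tag7$$
where $g$ ranges over functions of mean zero and norm one.

Call $a$ rare if more than $\log n$ of its sites are used by $R$. Rare values have negligible probability under every $\pi_\sigma$. Since $(\mathbb E_\mu g\ell_a)^2\le\bar\ell_a\,\mathbb E_\mu g^2\ell_a$, their contribution to (7) is negligible. The spins of unused sites are independent and uniform under $\mu$, so every other value has $\bar\ell_a\ge(1-\theta)^{\log n}\ge1/2$.

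We may thus drop the denominator in (7), losing a factor two and a negligible term. Averaging over the signs $b_l$ and using (4) bounds the numerator by $\sum_J(\mathbb E_\mu g\sigma_J)^2$, where $J$ runs over nonempty even sets.

Put $x=2w\sqrt{\chi/m}=o(1)$. By Lemma 5.6, the sets of size $j$ contribute at most $x^j$ in total. For unrestricted $Z$,
$$\mathrm{Var}_\mu f=O\Big(w^2\chi^2/m^2+\sum_{j\ge4}x^j\Big)=\widetilde O(\chi^2/n^2).$$
As $\|[\Lambda,C_i]\|=\|(I-\Lambda)C_i\Lambda\|$, this proves the first bound.

If $\xi=P\xi$, then $Z$ is covered by $w$ events of probability $1/m$, each fixing one site $v_l$. In each event, absorb $\sigma_{v_l}$ into $g$ when $l\in J$. The sets $J\setminus\{l\}$ are nonempty and distinct, so Lemma 5.6 gives
$$\mathrm{Var}_\mu f=O\Big(\frac wm\Big(\frac{w\chi}m+\sum_{j\ge2}x^j\Big)\Big)=\widetilde O(\chi/n^2).$$
Finally, by (6),
$$\|[\Lambda,C_i]P\|\le\|(I-\Lambda)C_i\Lambda P\|+\|P(I-\Lambda)C_i\Lambda\|=\widetilde O\big(\sqrt\chi/n+\chi/n^{3/2}\big),$$
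and the first term dominates. ∎

### 5.5 Counting Paths in the Database

The *cycle rank* of a graph is the number of edges outside a spanning forest. For $r\le n$ and $1\le c\le n^{1-\Omega(1)}$, put
$$\Delta=24w,\qquad g_0=\frac{\log(n/(c\log n))}{\log(144w)}.$$

**Definition 3.** A database $R$ is *$(r,c)$-good* if:

1. $H(R)$ has maximum degree at most $\Delta$;
2. no subgraph with $E$ edges, where $\log^2n\le E\le c\log n$, has at most $(1-1/g_0)E$ vertices;
3. every component has at most $r$ vertices;
4. the cycle rank is at most $c$.

Emptying cells preserves these properties.

**Lemma 5.8.** *Suppose $c\le n^{\gamma/(2-\gamma)-\Omega(1)}$. Every $(r,c)$-good database has $\max_{u\ne v}\tau_{uv}=o(1)$. It is $\chi$-tame with $\chi=r^{1-\gamma}n^{o(1)}$, and remains so after one more cell is filled arbitrarily.*

*Proof.* We orient the edges so that few arcs leave each vertex, and so that a path which branches out and then merges again must be long.

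*Deleting edges.* Let $h=\lceil\log w\rceil$ and $g_1=(1-2/h)g_0$. Call a vertex *big* while its current degree exceeds $h$. Repeatedly delete an edge lying on no path of length less than $g_1$ between two distinct big vertices. Edges at vertices of degree one always qualify. We delete these first, until the 2-core is reached.

Call the edges left at the end *exceptional*. We claim that their number $E$ is less than $\log^2n$. Suppose $E>0$, and let the remaining graph have $V$ non-isolated vertices, of which $V_0$ are big.

Rebuild that graph from its big vertices by adding the short paths one at a time. Split the new edges at existing vertices into $q$ subpaths in total. Each subpath has fewer than $g_1$ edges and adds one more edge than it adds vertices. Every edge at a big vertex is an end of a subpath, so $2q>hV_0$. Therefore
$$c\ge E-V=q-V_0>(1-2/h)q>E/g_0.$$
Thus $E<c\log n$ and $V<(1-1/g_0)E$. Property 2 proves the claim.

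*Orienting edges.* For a deleted edge $uv$, call the arc $(u,v)$ *light* if $u$ was not big just before the deletion. At most $h$ light arcs leave any vertex, and every deleted edge is light in at least one direction. Let $\vec A$ be the adjacency matrix of the light arcs, and let $Q=\sum_{j\ge0}(p\vec A)^j$. Since $hp=o(1)$, each row of $Q$ sums to $1+o(1)$.

Define $\epsilon$ by $2hp=\Delta^{-(1-\epsilon)/2}$, so that $\epsilon=1-\gamma+o(1)$. For a vertex set $Z$, let $1_Z$ be the coordinate projector. The matrix $1_Z\vec A^j$ has row sums at most $h^j$ and column sums at most $\min(\Delta^j,|Z|h^j)$. Hence
$$\|1_ZQ\|\le\sum_j(hp)^j\min(\Delta^j,|Z|)^{1/2}\le\sum_j2^{-j}|Z|^{\epsilon/2}=2|Z|^{\epsilon/2}.\tag8$$
Applying this to each component gives $\|Q\|\le2r^{\epsilon/2}$.

*Splitting paths.* Label a step along a deleted edge **F** if it is light in both directions, **D** if it is light only forwards, and **U** if it is light only backwards. A *crest* is a path labeled $\mathbf{UF}\cdots\mathbf{FD}$, with any number of **F** steps, including none.

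Just before the earliest deletion of an edge of a crest, the whole crest is present and both its ends are big. So the crest has length at least $g_1$. That deletion is not at a vertex of degree one, so it happens after the 2-core is reached. The ends of the crest therefore lie in the set $Z$ of vertices of degree at least three in the 2-core. Counting degrees gives $|Z|\le2c$.

Let $Y_1$ be the symmetric matrix summing $p^{\text{length}}$ over crests with given ends. It is supported on $Z\times Z$, and its row sums are at most $\sum_{j\ge g_1}\Delta^2h^{j-2}p^j\le2\Delta^2(hp)^{g_1}$. Let $Y_2$ be $p$ times the adjacency matrix of the exceptional edges, and put $Y=Y_1+Y_2$. By (8),
$$\|Q^TYQ\|\le8\Delta^2(2c)^\epsilon(hp)^{g_1}+8p\log^2n\le c^{1-\gamma}(c/n)^{\gamma/2}n^{o(1)}+o(1)=o(1).$$

The crests of a path are edge-disjoint. Remove them and the exceptional edges. In each remaining segment no **U** precedes a **D**, so the segment is a light path followed by a reversed light path. Entrywise, therefore,
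$$\tau\le\sum_{j\ge0}QQ^T(YQQ^T)^j=Q\,(I-Q^TYQ)^{-1}Q^T.$$
The middle factor is $I+o(1)$ in norm, and $\|Q^Te_u-e_u\|=o(1)$. It follows that $\|\tau\|=O(r^\epsilon)$, that $\|\tau e_u\|=O(r^{\epsilon/2})$, and that $\tau_{uv}=o(1)$ for $u\ne v$.

*Adding a cell.* A self-avoiding path visits the new cell at most once. The new path matrix is therefore entrywise at most $\tau+\xi\xi^T$, where $\xi=e_{\rm new}+p\sum_l\tau e_{v_l}$. This vector has entries at most $w$ and norm $O(wr^{\epsilon/2})$. The tameness parameter grows by a factor $O(w^4)=n^{o(1)}$. ∎

### 5.6 The Database Stays Good

We say that a property *holds throughout* if, initially and after each query, the part of $\Psi$ violating it has negligible norm.

**Lemma 5.9.** *Properties 1 and 2 hold throughout, for any number of queries. They also hold if a fixed set of cells is left uncompressed.*

*Proof.* Fix $\sigma$. On the span of the nonempty values, $\langle a|C_i=\langle a|-\sqrt{\pi_\sigma(a)}\langle\phi_\sigma|$. Apply this identity to $q$ cells of the purified state, with prescribed values $a_1,\dots,a_q$. Since every $\psi(x)$ is a unit vector, each of the $2^q$ resulting terms has norm at most $\prod_j\sqrt{\pi_\sigma(a_j)}$.

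These values therefore occur with probability at most $4^q\prod_j\pi_\sigma(a_j)$. Leaving cells uncompressed only removes terms. In particular, any prescribed $E$ edges occur with probability at most $(4/m)^E$.

A site of degree at least $\Delta$ occurs with probability at most $n\binom n\Delta(4/m)^\Delta\le n2^{-\Delta}$. A subgraph with $V$ vertices and $E$ edges violating property 2 occurs with probability at most
$$\binom{2n}V\binom{V^2}E\Big(\frac4m\Big)^E\le(72w)^E\Big(\frac Vn\Big)^{E-V}\le(72w)^E\Big(\frac{c\log n}n\Big)^{E/g_0}=2^{-E}.$$
The sum over $V\le E$ and $E\ge\log^2n$ is negligible. ∎

Properties 3 and 4 depend on the number $T\le n$ of queries.

**Lemma 5.10.** *Let $F$ vanish on the empty database, be nondecreasing as cells are filled, and change by at most $B$ in a query. Let $\mathcal G$ be a property that holds throughout and is preserved by emptying cells. Suppose that every projector $\Gamma$ onto a set $\{F>x\}$ satisfies $\|[\Gamma,U]\|\le\zeta$ on all blocks with background in $\mathcal G$. Then $F=O(B(T\zeta+\log^2n))$ holds throughout.*

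*Proof.* Insert the projection onto $\mathcal G$ before each query, which changes the states negligibly. Let $A_{s,j}$ be the norm of the part with $F>(j-1)B$ after $s$ queries. Then $A_{s,0}\le1$, $A_{0,j}=0$ for $j\ge1$, and
$$A_{s+1,j}\le A_{s,j}+\zeta A_{s,j-1}.$$
Thus $A_{s,j}\le\binom sj\zeta^j\le2^{-j}$ for $j\ge6T\zeta$. ∎

To compute $\zeta$, fix $\sigma$ and all cells but $i$. Let $Z$ be the set of values whose insertion increases $F$. Either $\Gamma$ is the identity on this block, or its range is contained in the span of $Z$. The formula for $C_i$ then gives
$$\|[\Gamma,C_i]\|^2=O(\pi_\sigma(Z)),\qquad \|[\Gamma,C_i]P\|^2=O\Big(\frac wm\pi_\sigma(Z)+\pi_\sigma(Z\cap\text{adjacent})\Big).\tag9$$

**Similarity queries.** Let $T=n^t$ with $5/6<t<1$. For the number of filled cells, (5) and (9) give $\zeta=\widetilde O(n^{-1/2})$. So the number of filled cells, and the size of every component, is at most $r=n^{t-1/2+o(1)}$ throughout.

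A query changes the cycle rank by at most $2w$. A new value can increase it only if two of its sites are already used. Hence $\pi_\sigma(Z)=\widetilde O(r^2/n^2)$ and $\pi_\sigma(Z\cap\text{adjacent})=\widetilde O(r/n^2)$, which give $\zeta=\widetilde O(\sqrt r/n)$. The database is therefore $(r,c)$-good throughout, with
$$r=n^{t-1/2+o(1)},\qquad c=n^{(6t-5)/4+o(1)}.\tag{10}$$

**Point queries.** Let $T=n^t$ with $2/3<t<1$. Let $F_j$ count the cells lying in components with at least $w^j$ cells, so $F_0\le T$.

Filling a cell increases $F_{j+1}$ by at most $w^{j+2}$. It can do so only by touching a component counted by $F_j$, which has probability at most $wF_j/m$. Induction with Lemma 5.10 shows that, for every fixed $j$, the bound $F_j\le n^{f_j+o(1)}$ holds throughout, where
$$f_0=t,\qquad f_{j+1}=t+\frac{f_j-1}2,\qquad\text{so}\qquad f_j=2t-1+(1-t)2^{-j}.$$
Fix $j$ with $2^{-j}\le\delta$. Then $F_j$ and all component sizes are at most $r=n^{2t-1+\delta+o(1)}$.

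The cycle rank increases only if two sites of the new value lie in one component. This has probability at most $w^2(F_j^2+w^jT)/m^2=\widetilde O(r^2/n^2)$, because $T\le r^2$. Thus $\zeta=\widetilde O(r/n)$, and the database is $(r,c)$-good throughout, with
$$r=n^{2t-1+\delta+o(1)},\qquad c=n^{3t-2+\delta+o(1)}.\tag{11}$$

### 5.7 Number of Queries

We now prove Theorem 5.2. We may assume that $\delta$ is small, so that $t$ lies in the ranges above.

For similarity queries, $t=\frac12+\frac1{3-\gamma}-\delta$, and (10) gives $c\le n^{\gamma/(6-2\gamma)}$. For point queries, $t=\frac12+\frac1{6-4\gamma}-\delta$, and (11) gives $c\le n^{\gamma/(3-2\gamma)}$. Both exponents are strictly below $\gamma/(2-\gamma)$. Lemma 5.8 therefore applies, with $\chi=r^{1-\gamma}n^{o(1)}$.

Each query increases $\|(I-\Lambda)\Psi\|$ by at most the norm of $[\Lambda,U]$ on blocks with good background, plus a negligible term. We bound this norm by (5) and Lemma 5.7. For a similarity query, the other queried cell is the additional cell allowed by Lemma 5.8. After $T$ queries,
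$$\|(I-\Lambda)\Psi\|\le\begin{cases}\widetilde O(T\sqrt\chi/n)=n^{-\delta(3-\gamma)/2+o(1)}&\text{(similarity)},\\[2pt] \widetilde O(T\chi/n)=n^{-\delta(2-\gamma)+o(1)}&\text{(point)}.\end{cases}$$

Now uncompress the first two cells, putting $\Psi'=C_1C_2\Psi$. Lemma 5.7 gives $\|(I-\Lambda)\Psi'\|=o(1)$. Changing two cells multiplies the bounds $r$ and $c$ by at most $O(w)$. With these enlarged bounds, Lemma 5.9 shows that $\Psi'$ is supported on good databases, up to a negligible vector.

Let $\hat y\in\{\pm1\}$ be the algorithm's output. Then $\mathbb E[\hat y\,y_1y_2]$ is the expectation in $\Psi'$ of the observable
$$\hat y\cdot\mathbb E[y_1y_2\mid\sigma,x_1,x_2].$$
At a cost of $o(1)$, replace $\Psi'$ by its projection onto the range of $\Lambda$ and onto good databases. For each such database $R$, averaging over $\sigma$ gives the Ising correlation of cells $1$ and $2$ in $H(R)$. By Lemmas 5.5 and 5.8, its absolute value is at most $\tau_{12}=o(1)$. This proves Theorem 5.2.

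*Proof of Theorem 5.3.* Choose $\gamma<\rho$ close enough to $\rho$, and then choose $K$ large enough that $\gamma<\rho(1-1/K)$. Take $\beta=C\log n/w$ for a large constant $C$. By Theorem 5.1, with probability $1-o(1)$ the data are $(\rho,w)$-separated and
$$n\Pi_{12}=1+y_1y_2+o(1).$$
An estimate within $1/2$ reveals $y_1y_2$, so Theorem 5.2 gives the first two bounds. When degrees are polylogarithmic, Theorem 3.3 simulates a query to the sorted adjacency lists with $\widetilde O(\sqrt n)$ similarity queries and error $n^{-10}$. This gives the third bound. ∎

*Proof of Corollary 5.4.* Take $\gamma$ close to one. The first three properties follow from Definition 2 and Theorem 5.1. Apply the access map to $(|1\rangle+|2\rangle)/\sqrt2$ and measure the index in the basis $(|1\rangle\pm|2\rangle)/\sqrt2$. The two normalized rows have inner product $(1+y_1y_2)/2+o(1)$. The outcome therefore equals $y_1y_2$ with probability $3/4+o(1)$, and Theorem 5.2 applies. ∎

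*Remark.* Section 4.3 of [1] prepares the rows of $\mathcal L\Pi$ instead. On our instances their normalized inner product is $y_1y_2$, so the corollary holds for that convention too.

The access bound in [1] is proportional to a parameter $\mu(\mathcal B)$ of the normalized incidence matrix, which is bounded there by $n$. In fact $\mu(\mathcal B)\le\|\mathcal B\|_F=\sqrt n$. With inverse polylogarithmic precision parameters, that access bound would contradict Corollary 5.4. The estimate of $P_i(00)$ in that section omits the factor $\Pi_{ii}$, whose average is $k/n$. Restoring it multiplies the cost by $\sqrt{n/k}$ for a delocalized embedding. Our proofs do not use that analysis.

## 6 Conclusions

For separated data with polylogarithmic parameters, comparing two embedded points has similarity-query exponent exactly $\frac12+\frac1{3-\rho}$. The linear dependence reported in [1] can be improved for this task at every fixed $\rho$. It cannot be improved by a fixed power of $n$ uniformly in $\rho$, even with QRAM access to all coordinates and a perfectly clustered embedding.

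Two questions remain. For point queries, our upper and lower bounds on the saving in the exponent, $\frac{1-\rho}{3-2\rho}$ and $\frac{1-\rho}{4-2\rho}$, are within a factor two but do not coincide. Also, our hard instances have an inverse polylogarithmic eigengap, and we have not proved the same lower bounds for a constant one.

## References

1. I. Kerenidis, J. Landman. Quantum spectral clustering. arXiv:2007.00280.
2. A. Ng, M. Jordan, Y. Weiss. On spectral clustering: analysis and an algorithm. NIPS 2001.
3. S. Apers, R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. FOCS 2020.
4. A. Ambainis, A. Childs, Y.-K. Liu. Quantum property testing for bounded-degree graphs. arXiv:1012.3174.
5. S. Apers. Quantum walk sampling by growing seed sets. arXiv:1904.11446.
6. C. Kayal, S. Sen, D. Szabó. Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model. arXiv:2610.01752.
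7. G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. arXiv:2101.05549.
8. A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. FOCS 2018.
9. M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
10. Q. Liu, M. Zhandry. On finding quantum multi-collisions. EUROCRYPT 2019.
11. Y. Hamoudi, F. Magniez. Quantum time–space tradeoff for finding multiple collision pairs. ACM Transactions on Computation Theory, 2023.
12. A. S. Gilani, D. Wang, P. Wu, X. Zhou. Quantum algorithms on edge lists: hiding, shuffling, and cycle finding. arXiv:2412.17786.
13. C. Fortuin, P. Kasteleyn. On the random-cluster model I. Physica 57, 1972.
14. J. Lebowitz. GHS and other inequalities. Communications in Mathematical Physics 35, 1974.
15. E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. Annals of Statistics 48, 2020.
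16. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019; arXiv:1806.01838.
17. G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemporary Mathematics 305, 2002.
18. C. Y.-Y. Lin, H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. Theory of Computing 12, 2016.
19. J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 2012.
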